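# A Short Proof of the Mappings Between Two SDPs for the Lovász Theta Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Lovász theta function is the optimal value of two different semidefinite programs (SDPs). Galli and Letchford gave mappings that turn any feasible solution of either SDP, with positive profit, into a feasible solution of the other with no loss of profit. We prove the harder direction with two short identities, one for feasibility and one for profit. The proof needs no matrix factorisation, and it gives the gain in profit exactly. The original statement offers two expressions for this mapping. We prove it for one, and show that the other can fail when the two differ. We also verify by hand, on two small unweighted graphs, that the SDPs can give different bounds once constraints are aggregated or a cutting plane is added.

**Keywords:** stable set problem; semidefinite programming; Lovász theta function

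## 1 Introduction

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let each vertex $i$ have a weight $w_i\ge 0$. A set of vertices is *stable* if it contains no edge. The maximum weight of a stable set is $\mathcal{NP}$-hard to compute, but it is bounded above by the *theta function* $\vartheta(G,w)$, which can be obtained by semidefinite programming [4, 5, 9].

Two SDPs are commonly used for this purpose. The main theorem of Galli and Letchford [3, Theorems 1 and 3] maps each feasible solution of the smaller SDP, with positive profit, to a feasible solution of the larger one whose profit is at least as high. Their proof constructs a Gram representation of the new solution and checks its inner products case by case. The profit is then bounded in a separate argument.

We show that the Gram vectors can be dispensed with. The mapping is a diagonal scaling, defined by one linear equation per vertex. The matrix that has to be positive semidefinite is then a product $Q^TZQ$, and the gain in profit is a sum of squares. The weighted and unweighted cases are handled together.

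One correction is needed. In [3], the new matrix is given by two expressions that are asserted to be equal, but they can differ in sign. We prove the theorem for the second expression, under no additional hypothesis. With the first expression, the statement is false in general (Example 1).

The literature is reviewed in Section 2. Section 3 contains the proof, together with the easier converse mapping. Section 4 deals with strengthened and weakened SDPs, and Section 5 concludes.

We write $e$ for the all-ones vector, $u$ for the vector with $u_i=\sqrt{w_i}$, and $\mathrm{Diag}(v)$ for the diagonal matrix with diagonal $v$. The *profit* of a solution is its objective value. We need only two elementary facts about a positive semidefinite (psd) matrix $M$.

- **(F1)** $Q^TMQ$ is psd for every real matrix $Q$ of compatible size.
- **(F2)** The diagonal of $M$ is non-negative, and if $M_{ii}=0$, then row $i$ of $M$ is zero.

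## 2 Literature Review

### 2.1 The two SDPs

The first SDP is due to Lovász [9], with weights added by Grötschel *et al.* [4]. As in [3], we call it `SDP1`:

$$
\max\big\{\,u^TZu \;:\; \mathrm{Tr}(Z)=1,\ \ Z_{ij}=0\ (\{i,j\}\in E),\ \ Z \text{ psd}\,\big\}.
$$

The second (see [5]), called `SDP2`, is

$$
\max\big\{\,w^Tx \;:\; X_{ii}=x_i\ (i\in V),\ \ X_{ij}=0\ (\{i,j\}\in E),\ \ X^+ \text{ psd}\,\big\},
$$

where

$$
X^+=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}.
$$

### 2.2 Known mappings and their proofs

For $w=e$, Gruber & Rendl [6] passed from `SDP2` to `SDP1` by dividing $X$ by its trace. The opposite direction is harder, and we know of two approaches to it.

The first works with vectors. One factorises $Z$, measures each Gram vector against the weighted sum of all of them, and applies the Cauchy–Schwarz inequality. This argument appears in Grötschel *et al.* [5] and in Knuth [7, Section 10], in the language of orthogonal labellings. Yildirim & Fan-Orzechowski [12] gave an explicit $x$ for each feasible $Z$ of positive profit. Galli & Letchford [3] supplied the matching $X$ and treated weights in both directions. Theirs is the closest work to the present note.

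The second approach shows, by varying the scaling of the rows and columns, that an *optimal* $Z$ satisfies $u_i(Zu)_i=\vartheta(G,w)Z_{ii}$ for all $i$. See, e.g., de Carli Silva & Tunçel [1, Lemma 4] and, for $w=e$, Potechin & Xu [10, Lemma F.1]. This suffices to prove that the optimal values agree, but it does not cover the other feasible solutions.

Diagonal scaling is itself a standard tool. It is the basis of the framework in [1]. Silvestri [11, Theorem 16] applies it to a bordered matrix in order to compare two colouring bounds.

### 2.3 Variants

Both SDPs can be strengthened with cutting planes. They can also be weakened by replacing the edge equations with their sum, as Lieder *et al.* [8] did for `SDP2`. Galli & Letchford [3] showed that, for homogeneous cuts and for this aggregation, `SDP2` is never worse than `SDP1`. They used an SDP solver to show that it can be strictly better. Gaar [2] made a similar comparison for exact subgraph constraints.

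## 3 The Theta Function and the Two Mappings

Subsection 3.1 proves the main theorem and compares it with the statement in [3]. Subsection 3.2 gives the converse.

### 3.1 From `SDP1` to `SDP2`

**Theorem 1** *Let $Z$ be feasible for `SDP1`, with profit $\gamma=u^TZu>0$. Put $d_i=(Zu)_i/Z_{ii}$ if $Z_{ii}>0$, and $d_i=0$ otherwise. Let $D=\mathrm{Diag}(d)$. Then*

$$
x=DZu/\gamma,\qquad X=DZD/\gamma
$$

*is feasible for `SDP2`, and*

$$
w^Tx\;=\;\gamma+\frac1\gamma\sum_{i\in V}Z_{ii}\,(u_id_i-\gamma)^2\;\ge\;\gamma. \tag{1}
$$

**Proof.** By (F2), we have $(Zu)_i=d_iZ_{ii}$ for every $i$. Hence $x_i=d_i^2Z_{ii}/\gamma=X_{ii}$. The matrix $X$ inherits the zeros of $Z$, and

$$
X^+=\frac1\gamma\begin{pmatrix}u^T\\ D\end{pmatrix}Z\begin{pmatrix}u& D\end{pmatrix} \tag{2}
$$

is psd by (F1). So $(x,X)$ is feasible. Expanding the square gives

$$
\sum_{i\in V}Z_{ii}(u_id_i-\gamma)^2\;=\;\gamma\,w^Tx-2\gamma\,u^TZu+\gamma^2\,\mathrm{Tr}(Z)\;=\;\gamma\,(w^Tx-\gamma),
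$$

which is (1). $\square$

Written entry by entry, the solution is

$$
x_i=\frac{\big(\sum_k\sqrt{w_k}\,Z_{ik}\big)^2}{\gamma Z_{ii}},\qquad
X_{ij}=Z_{ij}\,\frac{\big(\sum_k\sqrt{w_k}\,Z_{ik}\big)\big(\sum_k\sqrt{w_k}\,Z_{jk}\big)}{\gamma\,Z_{ii}Z_{jj}}, \tag{3}
$$

with $x_i=0$ when $Z_{ii}=0$, and $X_{ij}=0$ when $Z_{ij}=0$. This is the mapping of [3, Theorem 3], and for $w=e$ it is that of [3, Theorem 1].

The mapping is thus due to [3, 12], and our contribution is the shorter verification. Identity (2) replaces the factorisation, the normalised vectors, and the three families of inner products checked in [3], along with their degenerate cases. Identity (1) replaces the argument for the profit, which in [3] relies on those vectors or on a result of [12]. The sum in (1) is the slack in the classical Cauchy–Schwarz step, read directly from $Z$.

Avoiding norms also preserves the signs of the $d_i$, and these matter. In [3], the entry $X_{ij}$ in (3) is equated with

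$$
Z_{ij}\sqrt{\frac{x_ix_j}{Z_{ii}Z_{jj}}}. \tag{4}
$$

Now (3) gives $d_id_jZ_{ij}/\gamma$, whereas (4) gives $|d_id_j|Z_{ij}/\gamma$. The two agree, for instance, when $Zu\ge0$, which the proof in [3] tacitly assumes. Whenever they agree, Theorem 1 covers both. Otherwise (4) can be infeasible.

**Example 1:** Take $n=3$, $E=\{\{1,2\},\{2,3\}\}$ and $w=e$. Let $Z=zz^T/5$, where $z=(2,0,-1)^T$. Then $Z$ is feasible for `SDP1`, with $\gamma=1/5$ and $d=(1/2,0,-1)^T$. Theorem 1 returns $x=(1,0,1)^T$ and $X=xx^T$, which represents a maximum stable set. Expression (4) instead gives $X_{13}=-1$. In that case $q^TX^+q=-4$ for $q=(-2,1,0,1)^T$, so $X^+$ is not psd. $\square$

### 3.2 From `SDP2` to `SDP1`

The converse is [3, Theorem 2]. Its proof was already short, and we give essentially the argument of [3, 6] for completeness.

**Theorem 2** *Let $(x,X)$ be feasible for `SDP2`, with profit $\gamma=w^Tx>0$, and let $U=\mathrm{Diag}(u)$. Then $Z=UXU/\gamma$ is feasible for `SDP1`, and its profit is at least $\gamma$.*

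**Proof.** The matrix $Z$ is psd by (F1), inherits the zeros of $X$, and has trace $w^Tx/\gamma=1$. For $q=(-\gamma,w^T)^T$, we have

$$
0\;\le\;q^TX^+q\;=\;\gamma^2-2\gamma\,w^Tx+w^TXw\;=\;\gamma\,(u^TZu-\gamma).\qquad\square
$$

Since (1) gives the gain exactly, it also yields the optimality condition of Subsection 2.2, with no variational argument.

**Corollary 1** *Suppose that $w\neq0$. Then the two SDPs have the same optimal value $\vartheta(G,w)$, and every optimal solution $Z$ of `SDP1` satisfies $u_i(Zu)_i=\vartheta(G,w)Z_{ii}$ for all $i\in V$.*

**Proof.** A vertex of positive weight gives a solution of positive profit in each SDP. So the optimal values agree, by Theorems 1 and 2. If $Z$ is optimal, every term of the sum in (1) must vanish, and therefore $u_i(Zu)_i=u_id_iZ_{ii}=\gamma Z_{ii}$. $\square$

## 4 Variants of the Theta Function

In this section we take $w=e$. The results are those of [3, Section 4], but we replace the solver computations with exact certificates. We write $F(q_0,\dots,q_n)$ for the non-negative quantity $q^TX^+q$.

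**Proposition 1** *Consider a system of homogeneous linear equations and inequalities that $\bar x\bar x^T$ satisfies whenever $\bar x$ is the incidence vector of a stable set. Impose it on $Z$ in `SDP1`, and on $X$ in `SDP2`, in place of the edge equations. Then the bound from `SDP2` is at most the bound from `SDP1`.*

**Proof.** A single vertex gives a solution of profit 1, so we need only consider solutions with $\gamma>0$. For $w=e$, the mapping in Theorem 2 is $Z=X/\gamma$, which preserves homogeneous constraints. The rest of that proof does not involve the edge equations. $\square$

The next two examples show that the inequality can be strict, both for aggregation and for a cutting plane. The instances are taken from [3].

**Example 2:** Take $n=4$ and $E=\{\{1,2\},\{1,3\},\{2,3\},\{3,4\}\}$, and replace the edge equations with their sum. In `SDP2`, we have

$$
0\;\le\;F(-1,1,1,1,0)+F(-1,0,0,1,1)\;=\;2-e^Tx-x_3+2\sum_{\{i,j\}\in E}X_{ij}.
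$$

The last sum is zero and $x_3\ge0$, so the bound is at most 2.

In `SDP1`, let $Z=zz^T/28$, where $z=(3,3,-1,3)^T$. This is feasible, since $z^Tz=28$ and $\sum_{\{i,j\}\in E}z_iz_j=9-3-3-3=0$. Its profit is $16/7>2$. $\square$

**Example 3:** Let $G$ be the cycle $1,2,3,4,5,1$. Keep the edge equations, and add the cut $X_{13}+X_{14}\le X_{11}$ to `SDP2` and the same cut on $Z$ to `SDP1`. The cut is valid because vertices 3 and 4 are adjacent.

Put $\sigma=2-\sqrt2$ and $\mu=4\sqrt2-4$, so that $0<\mu<2$. In `SDP2`, direct expansion gives

$$
\begin{aligned}
&F(0,0,1,\sigma,-\sigma,-1)+F(-2,\sqrt2,1,\sigma,\sigma,1)\\
&\qquad=\;4-2(x_1+x_2+x_5)-\mu(x_3+x_4)-\mu(x_1-X_{13}-X_{14}).
\end{aligned}
$$

Add $2-\mu$ times the identity $F(-1,0,0,1,1,0)=1-x_3-x_4$, and apply the cut. We obtain $0\le 6-\mu-2e^Tx$. The bound is therefore at most $5-2\sqrt2<2.18$.

In `SDP1`, let $Z=Y^TY/232$, where

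$$
Y=\begin{pmatrix}8&0&4&4&0\\ 0&5&3&3&5\\ 0&3&-5&5&-3\end{pmatrix}.
$$

Cyclically consecutive columns of $Y$ are orthogonal, and the squares of its entries sum to 232. The cut holds because $32+32\le64$. So $Z$ is feasible. Since $Ye=(16,16,0)^T$, its profit is $512/232=64/29>2.2$. $\square$

## 5 Concluding Remarks

The passage from `SDP1` to `SDP2` rests on the two identities (1) and (2). The first has a simple interpretation. If vertex $i$ is drawn with probability $Z_{ii}$, then $u_id_i$ has mean $\gamma$, and the gain in profit is its variance divided by its mean.

The proof also shows where the equivalence can fail. When $w=e$, Theorem 2 multiplies all entries by one positive constant, whereas Theorem 1 gives each row and column its own factor. Such a scaling preserves zero entries, but it need not preserve a constraint that involves several entries.
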